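# DIMENSIONALITY REDUCTION IN REGRESSION WITH ORDINARY SMOOTH ERRORS IN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stone's dimensionality reduction principle says that a sum of low-dimensional smooth functions can be estimated as fast as its hardest summand. We determine when this remains true if the covariates carry independent ordinary smooth errors with known laws. The design density is unknown, bounded, and bounded away from zero on a cube. For every fixed additive or interaction structure we find the minimax rate, with no logarithmic gap, at interior points of the cube and in an interior weighted $L_2$-norm. For an additive model with at least two covariates, $k$ bounded derivatives, errors of order $\beta$ and a design density of Hölder smoothness $s\in[0,k]$, the rate is $n^{-k/D}$, where
$$D=2k+2\beta+1+2(1-s/k)(\beta-k)_+ .$$
In that model the principle therefore holds if and only if $\beta\le k$ or $s=k$. When it fails, additional contaminated covariates without responses restore it, and we find the order of the number needed. The upper bounds are attained by recursive deconvoluting kernel estimators. The lower bounds need a decay condition on the derivatives of the error characteristic functions, and they hold even with standard normal residuals.

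*Abbreviated title.* Dimensionality reduction with errors in variables

*AMS 2020 subject classification.* Primary 62G08. Secondary 62C20, 62L20.

*Key words and phrases.* Additive model; Interaction model; Errors in variables; Optimal rates of convergence; Deconvolution.

## 1 Introduction

Nonparametric regression on several covariates is workable mainly because of structural assumptions. Stone (1985, 1994) showed that an additive regression function can be estimated at the one-dimensional rate, and a function with interactions of order $q$ at the $q$-dimensional rate. Of the design density he needed only upper and lower bounds. Measurement error makes such a reduction more urgent. For one covariate whose error has a characteristic function decaying like $|\xi|^{-\beta}$, Fan and Truong (1990) proved that the optimal rate is $n^{-k/(2k+2\beta+1)}$, when the regression function and the design density both have $k$ derivatives. For the multivariate version of their estimator, each further covariate adds $2\beta+1$ to the denominator [Fan and Masry (1992)].

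Let $(X,Z)$ take values in $\mathbf R^d\times\mathbf R$. In place of $X$ we see $Y=X+\varepsilon$, where $\varepsilon$ is independent of $(X,Z)$. The coordinates of $\varepsilon$ are independent, with known ordinary smooth laws of orders $\beta_1,\dots,\beta_d\ge0$. An exactly observed covariate has order zero. Suppose that
$$m(x)=E(Z|X=x)=\sum_{S\in\mathcal S}m_S(x_S),\tag{1.1}$$
where $\mathcal S$ is a given family of nonempty subsets of $\{1,\dots,d\}$ and $x_S=(x_j)_{j\in S}$. We ask three questions. (a) Does Stone's principle survive the errors? (b) If not, what is the optimal rate? (c) What additional information restores the principle?

The closest earlier work is that of Han and Park (2018), who developed smooth backfitting for additive models with $k=2$ and errors of order $\beta$. They obtained the univariate rate, up to logarithmic factors, for $\beta\le1/2$. For $\beta>1/2$, which includes double exponential errors, they obtained the slower rate $n^{-1/(2+2\beta)}$. Dong, Otsu and Taylor (2022) studied a two-stage estimator for additive models with measurement error, and Jeon and Van Bever (2022) treated errors that vanish as $n$ grows. Ferrere, Gamboa and Loubes (2026) examined the role of an unknown design in additive regression with exactly observed covariates. To our knowledge the optimal rate under (1.1) with fixed errors has not been determined, even for two additive components with double exponential errors.

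The answer to the first two questions is a pair of exponents. Let the components have $k$ derivatives, and let the design density have smoothness $s\in[0,k]$, where $s=0$ means that it is only bounded. Write $\beta(S)=\sum_{j\in S}\beta_j$ and put
$$a_S=|S|+2\beta(S),\qquad b_S=2\max_{S'\in\mathcal S}\{\beta(S'\setminus S)-k\}_+,\qquad\lambda=1-s/k,$$
$$D_0=2k+\max_{S\in\mathcal S}a_S,\qquad D=2k+\max_{S\in\mathcal S}(a_S+\lambda b_S).\tag{1.2}$$
The hardest single component has rate $n^{-k/D_0}$, and this is the rate that Stone's principle predicts. Under the conditions of Sections 3 and 4, the optimal rate is $n^{-k/D}$, both locally and globally in the interior of the design region. For additive models with $k=2$, this is faster than $n^{-1/(2+2\beta)}$ for every $\beta>1/2$ and every $s$. With double exponential errors it is the univariate rate $n^{-2/9}$, in place of $n^{-1/6}$.

Formula (1.2) also explains an assumption of Fan and Truong, who gave the design density as many derivatives as the regression function. With one covariate this can be relaxed by local polynomial fitting [Delaigle, Fan and Carroll (2009)]. In an additive model with $\beta>k$, it is exactly the smoothness needed for the univariate rate.

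For the third question, suppose that $Y$ is observed on $N\ge n$ subjects, of whom $n$ have a response. The optimal rate becomes
$$r_{n,N}=\max\{n^{-k/D_0},\,N^{-k/D}\}.\tag{1.3}$$
Any failure of the principle thus comes from ignorance of the design distribution.

Section 2 constructs the estimators, and Section 3 gives their rates. Section 4 shows that the rates are optimal. Further remarks are in Section 5 and all proofs are in Section 6.

## 2 Recursive kernel estimators

Let $\|\cdot\|_{C^0}$ be the supremum norm, with no continuity required. For $s>0$, let $\|\cdot\|_{C^s}$ be the Hölder norm that bounds the derivatives of order less than $s$, and also the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Fix an integer $k\ge1$ and a constant $B\ge1$. Let $\mathcal M$ be the convex set of functions of the form (1.1) with $\|m_S\|_{C^k}\le B$ for every $S$. Denote the density of $X$ by $f$.

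Let $Q=[0,1]^d$, and write $\|\cdot\|$ for the norm of $L_2(Q)$. Choose a nonnegative $\omega_0\in C_c^\infty(0,1)$ with $\int\omega_0^2=1$. Put $\omega_A(x)=\prod_{j\in A}\omega_0(x_j)$ and $\omega=\omega_{\{1,\dots,d\}}$. The global loss is $\|\omega(\hat m-m)\|$. For a suitable $\omega_0$ it dominates the $L_2$-loss on any given compact subset of $(0,1)^d$. Choose also a real $\psi\in C_c^\infty((0,1)^d)$ equal to one on the support of $\omega$.

We regard functions on $Q$ as periodic, with Fourier coefficients $\hat v(\nu)$ in the basis $e_\nu(x)=\exp(2\pi i\nu\cdot x)$. Let $\kappa_0$ be smooth and even, with $1_{[-1,1]}\le\kappa_0\le1_{[-2,2]}$, and put $\kappa(\xi)=\prod_j\kappa_0(\xi_j)$. For $R\ge1$ define
$$K_Rv=\sum_\nu\kappa(\nu/R)\hat v(\nu)e_\nu .$$
The operator $K_R$ is a self-adjoint contraction of $L_2(Q)$. It is also convolution with a product Schwartz kernel of infinite order and bandwidth $1/R$. Hence, for periodic $v$ and each fixed $u\ge0$,
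$$\|v-K_Rv\|_\infty\le CR^{-u}\|v\|_{C^u}.\tag{2.1}$$

Let $\phi_\varepsilon$ be the characteristic function of $\varepsilon$, and let $\mathcal Fv(\xi)=\int e^{-i\xi\cdot x}v(x)\,dx$. For $v\in C_c^\infty(\mathbf R^d)$ put
$$v^*(y)=(2\pi)^{-d}\int e^{i\xi\cdot y}\frac{\mathcal Fv(\xi)}{\phi_\varepsilon(\xi)}\,d\xi,$$
so that $Ev^*(x+\varepsilon)=v(x)$. A localized form of the deconvoluting kernel of Stefanski and Carroll (1990) is the real function
$$\hat f_R(x;Y)=\sum_\nu\kappa(\nu/R)\,(\psi e_{-\nu})^*(Y)\,e_\nu(x).$$
It satisfies
$$E\hat f_R(\cdot\,;Y)=K_R(\psi f),\qquad EZ\hat f_R(\cdot\,;Y)=K_R(\psi mf).\tag{2.2}$$

To fit a candidate $g\in\mathcal M$ by least squares, we need to estimate the residual function $\omega(g-m)f$. The product $gf$ is the costly part. Since the high frequencies of $g$ are small, they can be multiplied by a coarser estimate of $f$. Given $T\ge1$ and $\gamma>0$, set
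$$L_\ell=2^\ell T^\lambda,\qquad R_\ell=\max\{1,\,12T2^{-\gamma\ell}\},\qquad0\le\ell\le\ell_*,$$
where $\ell_*$ is the first index with $L_\ell\ge T$. Split $\omega g$ into the pieces
$$v_0(g)=K_{L_0}(\omega g),\qquad v_\ell(g)=(K_{L_\ell}-K_{L_{\ell-1}})(\omega g),\quad\ell\ge1.$$

The data are $Y_1,\dots,Y_N$ and $Z_1,\dots,Z_n$, taken from $N$ independent copies of $(Y,Z)$. Form $n$ disjoint batches of $\lfloor N/n\rfloor$ subjects, with subject $t$ in batch $t$. Let $\bar f_{t,R}$ be the average of $\hat f_R(\cdot\,;Y)$ over batch $t$. The estimated residual function is
$$\Gamma_t(g)=\sum_{\ell=0}^{\ell_*}v_\ell(g)\,\bar f_{t,R_\ell}-Z_t\,(K_T\omega)\,\hat f_{R_0}(\cdot\,;Y_t).\tag{2.3}$$
Given a convex set $\mathcal G$, a weight $\zeta$ and any $g_0\in\mathcal G$, define
$$g_t\in\arg\min_{g\in\mathcal G}\Big\|\zeta\omega(g-g_{t-1})+\frac{2B}{t+1}K_{4T}\{\zeta\Gamma_t(g_{t-1})\}\Big\|.\tag{2.4}$$
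For the sets and weights used below, $\omega g_t$ is uniquely determined, and only this product is ever needed. The **global estimator** is $\hat m=g_n$, with $\mathcal G=\mathcal M$ and $\zeta=1$.

For estimation at a point $x^0$ with $\omega(x^0)>0$, we run the same recursion near slices through $x^0$. Let $\mathcal A$ consist of all subsets of members of $\mathcal S$, including the empty set. Put
$$J_jg=\int g\,\omega_0^2(x_j)\,dx_j,\qquad J_U=\prod_{j\in U}J_j,\qquad\Lambda_A=\prod_{j\in A}(I-J_j),$$
$$\zeta_A(x)=\prod_{j\in A}\Big\{T^{-1/2}\sum_{\nu\in\mathbf Z}\kappa_0(\nu/T)\cos2\pi\nu(x_j-x_j^0)\Big\}.$$
Take the sets $A\in\mathcal A$ in order of increasing size. For each, run (2.4) on $\lfloor n/|\mathcal A|\rfloor$ fresh batches, with $\zeta=\zeta_A$ and
$$\mathcal G_A=p_A+\Lambda_A\mathcal M,\qquad p_A=-\sum_{\emptyset\ne U\subset A}(-1)^{|U|}J_U\hat m^{A\setminus U},\tag{2.5}$$
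and call the last iterate $\hat m^A$. The **local estimator** is
$$\tilde m(x^0)=\sum_{U\in\mathcal A}\sum_{A\subset U}(-1)^{|U\setminus A|}(J_{A^c}\hat m^A)(x^0).\tag{2.6}$$

Several ingredients are borrowed. Formula (2.3) is an approximate corrected score [Nakamura (1990)], and (2.4) is projected stochastic approximation [Nemirovski et al. (2009)]. Corrected gradients for noisy covariates appear in Cesa-Bianchi, Shalev-Shwartz and Shamir (2011), and constrained corrected least squares in Loh and Wainwright (2012). The splitting of a product by frequencies is related to Bony's (1981) paraproduct and to the truncations of Robins et al. (2008). The operators $J_U$ are the marginal integrations of Linton and Nielsen (1995).

## 3 Performance of the estimators

The upper bounds need only a lower bound on the characteristic functions.

**Condition 1.** The coordinates of $\varepsilon$ are independent. Their characteristic functions are known and satisfy $|\phi_j(\xi)|\ge c_0(1+|\xi|)^{-\beta_j}$ for all $\xi$, where $c_0>0$ and $\beta_j\ge0$.

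For $0\le s\le k$, let $\mathcal F_{k,s,B}$ be the class of distributions of $(X,Z)$ such that
$$m\in\mathcal M,\quad E(Z^2|X)\le B,\quad f\le B\text{ on }\mathbf R^d,\quad f\ge B^{-1}\text{ on }Q,\quad\|f\|_{C^s(Q)}\le B.\tag{3.1}$$
The design density may vanish outside $Q$, and the covariates may be dependent. Take
$$T=\min\{n^{1/D_0},N^{1/D}\},\qquad\gamma=\frac ks\Big(1-\frac1{2D}\Big),\tag{3.2}$$
so that $T^{-k}=r_{n,N}$. When $s=0$ we have $\ell_*=0$ and $R_0=12T$, and $\gamma$ is not needed. Throughout, $d$, $\mathcal S$, $k$, $s$, $B$ and the error laws are fixed.

### 3.1 Global rates

**Theorem 1.** *Suppose that Condition 1 holds and that the tuning is given by (3.2). There is a constant $C$ such that, for all $N\ge n\ge1$,*
$$\sup_{\mathcal F_{k,s,B}}E\|\omega(\hat m-m)\|^2\le Cr_{n,N}^2.$$

**Remark 1.** The term $b_S$ has a simple origin. To fit the component $m_S$, one must subtract each other component $m_{S'}$, and so deconvolve it in the variables $S'\setminus S$. This uses $\beta(S'\setminus S)$ derivatives. If the component has that many, the variance grows only by a constant factor. If it does not, the high frequencies of $m_{S'}$ are expensive to remove. A smooth design limits how strongly these frequencies can be correlated with functions of $x_S$, and this gives the factor $\lambda$.

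### 3.2 Local rates

**Theorem 2.** *Under the conditions of Theorem 1, fix $x^0$ with $\omega(x^0)>0$. There is a constant $C$ such that, for all sufficiently large $n$ and all $N\ge n$,*
$$\sup_{\mathcal F_{k,s,B}}E|\tilde m(x^0)-m(x^0)|^2\le Cr_{n,N}^2.$$

**Remark 2.** Here are some examples with $k=2$, $s=0$ and $N=n$. The next section shows that the last column is optimal.

| Structure | Errors | One component alone | Whole model |
|---|---|---|---|
| Additive, $d\ge2$ | Double exponential | $n^{-2/9}$ | $n^{-2/9}$ |
| Additive, $d\ge2$ | Gamma with shape 3 | $n^{-2/11}$ | $n^{-2/13}$ |
| All pairs, $d=3$ | Double exponential | $n^{-1/7}$ | $n^{-1/7}$ |
| All pairs, $d\ge4$ | Double exponential | $n^{-1/7}$ | $n^{-1/9}$ |

## 4 Rate Optimality

For the lower bounds, the characteristic functions must actually decay at the stated orders.

**Condition 2.** The coordinates of $\varepsilon$ are independent. Each $\phi_j$ is continuously differentiable, and $|\phi_j(\xi)|+|\phi_j'(\xi)|\le c_1(1+|\xi|)^{-\beta_j}$ for all $\xi$.

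Gamma, symmetric gamma and double exponential errors satisfy both conditions. So does the zero error, with $\beta_j=0$. Let $\mathcal N_{k,s,B}$ be the subclass of $\mathcal F_{k,s,B}$ in which $Z-m(X)$ is standard normal and independent of $X$.

**Theorem 3.** *Suppose that Condition 2 holds and that $B\ge B_0$, where $B_0$ depends only on $d$. Fix $x^0$ with $\omega(x^0)>0$. There is a constant $c>0$ such that, for all sufficiently large $n$ and all $N\ge n$,*
$$\inf_{\hat g}\sup_{\mathcal N_{k,s,B}}E\|\omega(\hat g-m)\|^2\ge cr_{n,N}^2,\qquad\inf_{\hat g}\sup_{\mathcal N_{k,s,B}}E|\hat g(x^0)-m(x^0)|^2\ge cr_{n,N}^2.$$
*The infima are over all estimators based on $Y_1,\dots,Y_N,Z_1,\dots,Z_n$.*

Evaluating (1.2) for the usual interaction models gives the following consequence of Theorems 1–3.

**Corollary 1.** *Suppose that Conditions 1 and 2 hold with all $\beta_j=\beta$, that $B\ge B_0$, and that $\mathcal S$ consists of all sets of size $q\le d$. For $N=n$, the local and global minimax rates over $\mathcal F_{k,s,B}$ are $n^{-k/D}$, where*
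$$D=2k+q(2\beta+1)+2(1-s/k)\{\beta\min(q,d-q)-k\}_+ .$$
*They equal the $q$-dimensional rate $n^{-k/D_0}$ if and only if $s=k$ or $\beta\min(q,d-q)\le k$. For general $N\ge n$, the $q$-dimensional rate is attainable if and only if $N$ is at least of order $n^{D/D_0}$.*

**Remark 3.** The lower bound $n^{-k/D_0}$ is proved with a fixed, infinitely differentiable design density. Design smoothness beyond $k$ therefore brings no further gain.

The idea behind the other lower bound is easiest to see for two additive components and $s=0$. Let $w(x_1)$ and $u(x_2)$ oscillate at frequency $T$. The usual alternative adds $T^{-k}w$ to $m_1$. The error in $X_1$ reduces its effect on the data to order $T^{-k-\beta}$.

Now take $m_2=T^{-k}u$, and change the design so that, given $X_1=x_1$, the variable $u(X_2)$ appears to be shifted by $w(x_1)$. Put $m_1=-T^{-k}w$, which cancels the shift. The change in the joint density is of order one, but it oscillates in *both* coordinates. The two errors reduce it to order $T^{-2\beta}$. This alternative is the harder one to detect when $\beta>k$. Simultaneous perturbation of two nuisance functions is familiar from lower bounds for functionals [Robins et al. (2009)]. Here its purpose is to put the perturbation behind two convolutions.

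Fan and Truong remarked that the usual perturbation within a normal submodel does not work for their problem, and they perturbed the joint density of $(X,Z)$ instead. The obstacle is that the normal likelihood involves every power of $m$, and a power of an oscillating function can have low frequencies. We deal with this in two steps. A Prouhet–Thue–Morse arrangement of signs gives vanishing moments to all odd powers of $w$ at once. A polynomial tilt of the design then makes the apparent shift of $u(X_2)$ exact for any prescribed number of moments.

## 5 Concluding Remarks

Under Conditions 1 and 2, formula (1.3) gives the optimal rate for every fixed structure of the form (1.1). The main points, and the limits of the results, are these.

- Structure still removes the curse of dimensionality. For interactions of order $q$ and a common error order, the exponent can deteriorate as $d$ increases from $q$ to $2q$, and it is constant after that.

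- Measurement error can make the smoothness of the design enter the optimal rate, which it does not in Stone's theorems. When $D>D_0$, contaminated covariates without responses improve the rate by a power of $n$, if there are enough of them.

- Normal residuals with known variance give the same minimax rates as a bounded conditional second moment.

- The estimators use $k$, $s$, $B$ and the error laws. We have not treated adaptation, growing dimension, super smooth errors or estimation at the boundary. As in Fan and Truong (1990), the least favorable designs have unbounded support. Theorem 3 makes no claim about the smaller class of designs supported on $Q$.

## 6 Proofs

The constants $C$ and $c$ do not depend on $n$, $N$ or the distribution in the class. The degree of a trigonometric polynomial is the largest $|\nu|_\infty$ among its frequencies. Put $W(\xi)=\prod_j(1+|\xi_j|)^{2\beta_j}$, and note that $W(\xi+\xi')\le W(\xi)W(\xi')$.

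### 6.1 Proof of Theorem 1

We analyze (2.4) in the generality needed for both theorems. Fix $A\in\mathcal A$ and put $\zeta=\zeta_A$. This function depends only on $x_A$, has degree at most $2T$, and satisfies $\|\zeta\|\le C$. Let $\mathcal G$ be a convex set with two properties:

(i) $\mathcal G\subset C_0\mathcal M$ for a constant $C_0$, and $\zeta\omega\mathcal G$ is closed in $L_2(Q)$.

(ii) The difference of any two members of $\mathcal G$ is a sum of functions of $x_S$, over $S\in\mathcal S$ with $S\supset A$.

Write $G_t(g)=K_{4T}\{\zeta\Gamma_t(g)\}$. The operators
$$\Pi_Sh=\omega_{S^c}\int h\,\omega_{S^c}\,dx_{S^c}$$
are commuting orthogonal projections of $L_2(Q)$. Let $\Pi$ be the projection onto the sum $\mathcal H$ of their ranges, over $S\in\mathcal S$ with $S\supset A$. Commutativity gives
$$\|\Pi h\|^2\le\sum_{S\supset A}\|\Pi_Sh\|^2.\tag{6.1}$$
By (ii), $\zeta\omega(g-g')\in\mathcal H$ whenever $g,g'\in\mathcal G$.

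**Lemma 6.1.** *For every finitely supported sequence $(c_\nu)$,*
$$E(1+Z^2)\Big|\sum_\nu c_\nu(\psi e_{-\nu})^*(Y)\Big|^2\le C\sum_\nu W(\nu)|c_\nu|^2.$$

**Proof.** We have $E(Z^2|X,\varepsilon)\le B$, and the density of $Y$ is at most $B$. By Plancherel's identity and Condition 1, the left side is at most
$$C\int W(\xi)\Big|\sum_\nu c_\nu\mathcal F\psi(\xi+2\pi\nu)\Big|^2d\xi .$$
Since $\mathcal F\psi$ decreases rapidly, $\sum_\nu|\mathcal F\psi(\xi+2\pi\nu)|\le C$ and $\int W(\xi)|\mathcal F\psi(\xi+2\pi\nu)|\,d\xi\le CW(\nu)$. The Cauchy–Schwarz inequality, applied to the sum with weights $|\mathcal F\psi(\xi+2\pi\nu)|$, completes the proof. ∎

**Lemma 6.2.** *Let $S\in\mathcal S$ contain $A$, let $g\in C_0\mathcal M$, and let $L,R\ge1$. Then*
$$E(1+Z^2)\big\|\Pi_SK_{4T}\{\zeta\,K_L(\omega g)\,\hat f_R(\cdot\,;Y)\}\big\|^2\le CR^{a_S}(L\wedge R)^{b_S}.$$
*For $g=1$ the bound is $CR^{a_S}$.*

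**Proof.** Put $\tilde\omega=K_{4T}\omega_{S^c}$. The operator $K_{4T}$ is a tensor product of self-adjoint contractions, and $\zeta$ depends only on $x_S$. Hence, for any $v$,
$$\|\Pi_SK_{4T}(\zeta v)\|^2\le\int\zeta^2\Big|\int v\,\tilde\omega\,dx_{S^c}\Big|^2dx_S.$$
Since $\|\zeta\|\le C$, it suffices to bound the weighted second moment of the inner integral, uniformly in $x_S$, for $v=K_L(\omega g)\hat f_R$.

Fix $x_S$ and put $h=\{K_L(\omega g)\}(x_S,\cdot)$. The inner integral is the sum in Lemma 6.1 with
$$c_\nu=\kappa(\nu/R)\,e_{\nu_S}(x_S)\int h\,\tilde\omega\,e_{\nu_{S^c}}\,dx_{S^c}.$$
These coefficients vanish unless $|\nu|_\infty\le2R$. Summing first over $\nu_S$, we bound the second moment by $CR^{a_S}|h\tilde\omega|_R^2$, where
$$|h|_R^2=\sum_{\mu\in\mathbf Z^{S^c}}|\hat h(\mu)|^2\prod_{j\notin S}(1+|\mu_j|\wedge R)^{2\beta_j}.$$
We have $1+|u+u'|\wedge R\le(1+|u|\wedge R)(1+|u'|)$. Also, the Fourier coefficients of $\tilde\omega$ decrease rapidly, uniformly in $T$. Young's inequality therefore gives $|h\tilde\omega|_R\le C|h|_R$.

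In the variables $x_S$, the operator $K_L$ is convolution with a kernel of bounded $L_1$-norm. By Minkowski's inequality,
$$|h|_R\le C\sup_{x_S}\sum_{S'\in\mathcal S}\big|K_L\{(\omega g_{S'})(x_S,\cdot)\}\big|_R,$$
where $K_L$ now acts only on $x_{S^c}$. The function in braces is the product of the fixed smooth function $\omega_{(S\cup S')^c}$ and a periodic function $h_1$ of $x_{S'\setminus S}$ with $\|h_1\|_{C^k}\le C$. Since $k$ is an integer, Parseval's identity gives $\sum_\mu(1+|\mu|_\infty)^{2k}|\hat h_1(\mu)|^2\le C$. Both $K_L$ and the norm factorize over the two groups of variables. The square of the term indexed by $S'$ is therefore at most
$$C\sum_{|\mu|_\infty\le2L}(1+|\mu|_\infty\wedge R)^{2\beta(S'\setminus S)}|\hat h_1(\mu)|^2\le C(L\wedge R)^{2\{\beta(S'\setminus S)-k\}_+}.$$
This proves the first bound. If $g=1$, the Fourier coefficients of $h$ decrease rapidly, uniformly in $L$ and $x_S$, so that $|h|_R\le C$. ∎

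**Lemma 6.3.** *Uniformly in $g\in\mathcal G$, we have $E\|\Pi G_t(g)\|^2\le CnT^{-2k}$.*

**Proof.** By (6.1), it suffices to treat one $\Pi_S$ with $S\supset A$. Write $a=a_S$, $b=b_S$ and $V_\ell=R_\ell^a(L_\ell\wedge R_\ell)^b$. We first show that
$$\sum_{\ell=0}^{\ell_*}V_\ell^{1/2}\le CT^{D/2-k}.\tag{6.2}$$
If $s=0$, there is one term, and $V_0\le CT^{a+b}\le CT^{D-2k}$.

Suppose that $s>0$. There are at most $2+\log_2T$ terms. Those with $R_\ell=1$ have $V_\ell=1$, and their total is within the bound because $D-2k\ge1$. For the other terms there are two cases. If $\gamma a>b$, then
$$V_\ell\le R_\ell^aL_\ell^b\le CT^{a+\lambda b}2^{-\ell(\gamma a-b)},$$
and we sum a geometric series. If $\gamma a\le b$, then
$$V_\ell\le R_\ell^aL_\ell^{\gamma a}(12T)^{b-\gamma a}\le CT^{b+a(1-\gamma s/k)}=CT^{b+a/(2D)}.$$
Here $a\le D$, and $b\le\max_{S'}a_{S'}-1\le D-2k-1$. Thus $V_\ell\le CT^{D-2k-1/2}$, and (6.2) follows in this case too.

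Now consider the first term of (2.3). Its contribution to $\Pi_SG_t(g)$ is an average of $\lfloor N/n\rfloor$ independent copies of
$$\Pi_SK_{4T}\Big\{\zeta\sum_\ell v_\ell(g)\hat f_{R_\ell}(\cdot\,;Y)\Big\}.$$
By Lemma 6.2, Minkowski's inequality and (6.2), this random function has second moment at most $CT^{D-2k}$. Its mean has bounded norm, because (2.1) gives $\sum_\ell\|v_\ell(g)\|_\infty\le C$ and $\|K_R(\psi f)\|_\infty\le C$. By the case $g=1$ of Lemma 6.2, the response term of (2.3) contributes at most $CT^{a}\le CT^{D_0-2k}$. Altogether,
$$E\|\Pi_SG_t(g)\|^2\le C\{1+(n/N)T^{D-2k}+T^{D_0-2k}\}.$$
The result follows from $T^{D_0}\le n$ and $T^D\le N$. ∎

**Lemma 6.4.** *Uniformly in $g\in\mathcal G$,*
$$\|EG_t(g)-K_{4T}\{\zeta\omega(g-m)f\}\|\le CT^{-k}.$$

**Proof.** The functions $\zeta v_0(g)$ and $\zeta K_T\omega$ have degree at most $4T$. For any $F\in L_2(Q)$, all frequencies of $F-K_{12T}F$ satisfy $|\nu|_\infty>12T$. Its product with either of these functions is therefore annihilated by $K_{4T}$. So when (2.2) is inserted in (2.3), the smoothing $K_{R_0}$ can be dropped. Using $\psi\omega=\omega$, we find that the difference in the lemma is $K_{4T}(\zeta\Xi)$, where
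$$\Xi=\{K_{L_{\ell_*}}(\omega g)-\omega g\}\psi f+\sum_{\ell=1}^{\ell_*}v_\ell(g)\{K_{R_\ell}(\psi f)-\psi f\}+(\omega-K_T\omega)\psi mf.$$
By (2.1), the first and last terms are uniformly $O(T^{-k})$. The middle sum is empty if $s=0$. Otherwise its $\ell$th term is bounded by
$$CL_\ell^{-k}R_\ell^{-s}\le CT^{-\lambda k-s}2^{-\ell(k-\gamma s)}=CT^{-k}2^{-\ell k/(2D)}.$$
Thus $\|\Xi\|_\infty\le CT^{-k}$, and the lemma follows from $\|\zeta\|\le C$. ∎

**Lemma 6.5.** *Run (2.4) for $n'$ steps, where $cn\le n'\le n$. Then, for every $g^\circ\in\mathcal G$,*
$$E\|\zeta\omega(g_{n'}-m)\|^2\le C\{T^{-2k}+\|\zeta\omega(g^\circ-m)\|^2\}.$$

**Proof.** Put $\eta=T^{-k}+\|\zeta\omega(g^\circ-m)\|$. For $g\in\mathcal G$, let $h=\omega(g-g^\circ)$ and $\Delta=\zeta h$. The function $\zeta K_Th$ has degree at most $4T$, so $K_{4T}$ fixes it. Consequently
$$\|\Delta-K_{4T}\Delta\|\le\|\zeta\|\,\|h-K_Th\|_\infty\le CT^{-k}.$$
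By Lemma 6.4 and the bounds on $f$,
$$\langle EG_t(g),\Delta\rangle\ge\langle f\Delta,K_{4T}\Delta\rangle-C\eta\|\Delta\|\ge\frac{\|\Delta\|^2}{B}-C\eta\|\Delta\|\ge\frac{\|\Delta\|^2}{2B}-C\eta^2.\tag{6.3}$$

The set $\zeta\omega\mathcal G$ lies in a translate of $\mathcal H$. By Pythagoras' theorem, replacing $G_t$ by $\Pi G_t$ does not change the minimizer in (2.4). Projection onto a closed convex set does not increase distances. Hence $\Delta_t=\zeta\omega(g_t-g^\circ)$, which belongs to $\mathcal H$, satisfies
$$\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2-\frac{4B}{t+1}\langle G_t(g_{t-1}),\Delta_{t-1}\rangle+\frac{4B^2}{(t+1)^2}\|\Pi G_t(g_{t-1})\|^2.$$
Batch $t$ is independent of $g_{t-1}$. By (6.3) and Lemma 6.3, the numbers $\alpha_t=E\|\Delta_t\|^2$ obey
$$\alpha_t\le\frac{t-1}{t+1}\alpha_{t-1}+\frac{C\eta^2}{t+1}+\frac{CnT^{-2k}}{(t+1)^2}.$$
Multiply by $t(t+1)$ and sum over $t\le n'$. The terms in $\alpha$ telescope, leaving $\alpha_{n'}\le C\eta^2+C(n/n')T^{-2k}$. The triangle inequality gives the result. ∎

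**Proof of Theorem 1.** Take $A=\emptyset$ and $\mathcal G=\mathcal M$. Property (ii) is immediate, and (i) holds by the Arzelà–Ascoli theorem. Apply Lemma 6.5 with $g^\circ=m$. ∎

### 6.2 Proof of Theorem 2

We show by induction on $|A|$ that $\hat m^A\in C\mathcal M$ and
$$E\|\zeta_A\omega(\hat m^A-m)\|^2\le CT^{-2k}.\tag{6.4}$$
The case $A=\emptyset$ follows from Lemma 6.5 as above.

For the induction step, condition on the batches used at earlier stages. Each $J_U$ maps $\mathcal M$ into itself, and $\Lambda_A$ annihilates every function of $x_S$ with $S\not\supset A$. So $\mathcal G_A$ has properties (i) and (ii). Choose $g^\circ=p_A+\Lambda_Am$. Since $\Lambda_A=\sum_{U\subset A}(-1)^{|U|}J_U$,
$$g^\circ-m=-\sum_{\emptyset\ne U\subset A}(-1)^{|U|}J_U(\hat m^{A\setminus U}-m).$$
For any $h$, the function $J_Uh$ does not depend on $x_U$, and $(J_Uh)^2\le J_U(h^2)$. Integrating first over $x_U$ gives
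$$\|\zeta_A\omega J_Uh\|\le C\|\zeta_{A\setminus U}\,\omega h\|.$$
The induction hypothesis now yields $E\|\zeta_A\omega(g^\circ-m)\|^2\le CT^{-2k}$, and Lemma 6.5 proves (6.4).

Next put $h_A=J_{A^c}(\hat m^A-m)$. This is a function of $x_A$ with bounded $C^k$-norm. Let $Q_A$ be the box on which $|x_j-x_j^0|\le1/(12T)$ for $j\in A$. On this box, every cosine with a nonzero coefficient in $\zeta_A$ is at least $1/2$. So $\zeta_A\omega_A\ge cT^{|A|/2}$ there, for large $T$. Compare $h_A$ with its Taylor polynomial of degree $k-1$, and use the equivalence of norms on polynomials after rescaling the box. Together with Jensen's inequality, this gives
$$|h_A(x^0)|^2\le CT^{|A|}\int_{Q_A}h_A^2+CT^{-2k}\le C\|\zeta_A\omega(\hat m^A-m)\|^2+CT^{-2k}.\tag{6.5}$$
For $A=\emptyset$, the final bound is Jensen's inequality alone.

Finally, $I=\sum_U\Lambda_UJ_{U^c}$, where the sum is over all subsets of $\{1,\dots,d\}$. The terms with $U\notin\mathcal A$ annihilate $m$. Expanding $\Lambda_U$ shows that the right side of (2.6) equals $m(x^0)$ when every $\hat m^A$ is replaced by $m$. So $\tilde m(x^0)-m(x^0)$ is a fixed linear combination of the $h_A(x^0)$, and (6.4) and (6.5) complete the proof. ∎

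### 6.3 Proof of Theorem 3

Fix a smooth positive density $f_0$ on $\mathbf R$ that is constant on $[0,1]$ and proportional to $x^{-2}$ for large $|x|$. Put $f_*(x)=\prod_jf_0(x_j)$. With $F_\varepsilon$ the law of $\varepsilon$, define
$$\|g\|_*^2=\int\frac{|g*F_\varepsilon|^2}{f_**F_\varepsilon}.$$

Choose an integer $M\ge1+\max_j\beta_j$, and define signs $\sigma_r=\pm1$ by
$$\prod_{j=0}^{M-1}(1-z^{2^j})=\sum_{r=0}^{2^M-1}\sigma_rz^r.$$
This polynomial has a zero of order $M$ at $z=1$. Hence $\sum_r\sigma_rr^p=0$ for $0\le p<M$, which is Prouhet's identity. Take $H_0\in C_c^\infty(0,1)$ with $H_0\ge0$ and maximum one, and put
$$H(y)=\sum_r\sigma_rH_0(2^My-r).$$
For odd $p$ we have $H^p(y)=\sum_r\sigma_rH_0^p(2^My-r)$. Every odd power of $H$ is therefore orthogonal to the polynomials of degree less than $M$.

Fix $y_0$ with $H(y_0)=1$. For $S\in\mathcal S$ and a large number $T$, both chosen below, set
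$$h_l(x_S)=\prod_{j\in S}H\{T(x_j-x_j^0)+y_0-l_j\},\qquad l\in\{0,\dots,\lfloor c_2T\rfloor\}^S.$$
If $c_2$ is small and $T$ is large, these functions have disjoint supports in a fixed cube inside $(0,1)^S$ on which $\omega_S\ge c$. For a vector of signs $\theta$, put $w_\theta=\sum_l\theta_lh_l$.

The first lemma follows the $\chi^2$ calculation of Fan (1991).

**Lemma 6.6.** *Let $U$ be disjoint from $S$, let $p$ be a fixed odd positive integer, and let $|L|\ge1$. Then*
$$\Big\|f_*\,h_l^p\exp\Big(iL\sum_{j\in U}x_j\Big)\Big\|_*^2\le CT^{-a_S}|L|^{-2\beta(U)}.$$

**Proof.** The integral factorizes over the coordinates. Let $F_j$ be the law of $\varepsilon_j$. It gives positive mass to a bounded interval, so $(f_0*F_j)(y)\ge c(1+y^2)^{-1}$. Plancherel's identity and Condition 2 give
$$\int\frac{|g*F_j|^2}{f_0*F_j}\le C\int(1+|\xi|)^{-2\beta_j}\{|\mathcal Fg|^2+|(\mathcal Fg)'|^2\}\,d\xi.\tag{6.6}$$

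For $j\in S$, the factor $g$ is a constant multiple of $H^p\{T(x-x')\}$, with $x'$ bounded. The Schwartz function $\mathcal F(H^p)$ and its derivative both vanish at zero to order at least $M-1\ge\beta_j$. Bounding the weight by $|\xi|^{-2\beta_j}$ and rescaling shows that (6.6) is at most $CT^{-2\beta_j-1}$.

For $j\in U$, the factor is $f_0(x)e^{iLx}$. Both $f_0$ and $xf_0$ belong to every $L_2$ Sobolev space. Since $(1+|\xi|)^{-1}\le(1+|\xi-L|)/(1+|L|)$, the right side of (6.6) is at most $C|L|^{-2\beta_j}$.

Each remaining coordinate contributes a factor of one. ∎

**Lemma 6.7.** *Consider two models $(f_1,m_1)$ and $(f_2,m_2)$ with independent standard normal residuals. Suppose that $f_*/3\le f_1,f_2\le3f_*$ and $|m_1|,|m_2|\le\mu\le1$. For every fixed integer $P\ge1$, the $\chi^2$-distance between the two laws of $(Y,Z)$ is at most*
$$C\sum_{p=0}^P\|f_1m_1^p-f_2m_2^p\|_*^2+C\mu^{2P+2}.$$

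**Proof.** Let $\varphi$ be the standard normal density, and put
$$\Phi(z)=\max_{p\le P+1}\ \sup_{|u|\le1}|\varphi^{(p)}(z-u)|.$$
Both densities of $(Y,Z)$ are at least $(f_**F_\varepsilon)(y)\varphi(|z|+1)/3$. Expand $\varphi\{z-m(x)\}$ in powers of $m(x)$ up to order $P$. The difference of the two densities is then at most, in absolute value,
$$C\Phi(z)\Big\{\sum_{p=0}^P|(f_1m_1^p-f_2m_2^p)*F_\varepsilon|(y)+\mu^{P+1}(f_**F_\varepsilon)(y)\Big\}.$$
Square, divide and integrate, using $\int\Phi^2(z)/\varphi(|z|+1)\,dz<\infty$. ∎

**Lemma 6.8.** *Let $V=\cos\Theta$, with $\Theta$ uniform on $[0,2\pi]$. For every $P$ there is a real polynomial $\rho(\tau,u)$ such that $\rho(0,u)=1$ and*
$$E\{\rho(\tau,V)(V-\tau)^p\}=EV^p\qquad\text{for all }\tau\text{ and }0\le p\le P.$$

**Proof.** Let $\pi_0=1,\pi_1,\dots,\pi_P$ be the orthonormal polynomials for the law of $V$, and put
$$\rho(\tau,u)=\sum_{j=0}^P\pi_j(u)\,E\pi_j(V+\tau).$$
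Then $\rho(0,u)=1$, and $E\rho(\tau,V)F(V)=EF(V+\tau)$ for every polynomial $F$ of degree at most $P$. Take $F(u)=(u-\tau)^p$. ∎

**Proof of Theorem 3.** We construct two families of models indexed by $\theta$. Below, $\theta$ and $\theta'$ differ only at the index $l$, and $\delta>0$ is a sufficiently small constant.

*The first family.* Choose $S$ with $2k+a_S=D_0$. Put
$$T=n^{1/D_0},\qquad f_\theta=f_*,\qquad m_\theta=\delta T^{-k}w_\theta.$$
These models belong to $\mathcal N_{k,s,B}$ if $B_0$ is large enough. The function $f_*(m_\theta^p-m_{\theta'}^p)$ vanishes for even $p$ and equals $\pm2(\delta T^{-k})^pf_*h_l^p$ for odd $p$. By Lemma 6.7, and Lemma 6.6 with $U=\emptyset$, the $\chi^2$-distance for one pair $(Y,Z)$ is at most
$$CT^{-2k-a_S}+CT^{-k(2P+2)}\le C/n,$$
provided that $P$ is large. The observations without responses have the same law for all $\theta$. Since Kullback–Leibler divergence is at most the $\chi^2$-distance, the divergence between the laws of the whole sample under $\theta$ and $\theta'$ is bounded.

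*The second family.* This is needed only when $D>D_0$, since otherwise $r_{n,N}=n^{-k/D_0}$. In that case $\lambda>0$, and there are $S,S'\in\mathcal S$ for which $U=S'\setminus S$ is nonempty and
$$D=2k+a_S+2\lambda\{\beta(U)-k\}=2s+a_S+2\lambda\beta(U).\tag{6.7}$$
Put $T=N^{1/D}$ and $L=T^\lambda$. Choose $P$ with $\lambda k(2P+2)\ge D$, and take $\rho$ from Lemma 6.8. Define
$$u(x)=\cos\Big(L\sum_{j\in U}x_j\Big),\qquad\tau_\theta(x)=\delta T^{-s}w_\theta(x_S),$$
$$f_\theta=I_T^{-1}f_*\,\rho(\tau_\theta,u),\qquad m_\theta=\delta L^{-k}(u-\tau_\theta)=\delta L^{-k}u-\delta^2T^{-k}w_\theta,\tag{6.8}$$
where $I_T=\int f_*\rho(\tau_\theta,u)$. This constant does not depend on $\theta$. Indeed, the even powers of $w_\theta$ do not depend on $\theta$, and the odd powers integrate to zero in $x_S$ because $f_0$ is constant on $[0,1]$.

We check that these models are in the class. For small $\delta$ we have $1/2\le\rho(\tau_\theta,u)\le3/2$, so $f_*/3\le f_\theta\le3f_*$. Since $L\le T$, the derivatives of order $r\le k$ of $\rho(\tau_\theta,u)-1$ are bounded by $C\delta T^{r-s}$. Its $C^s$-norm is therefore at most $C\delta$. The two terms in the last expression for $m_\theta$ are functions of $x_{S'}$ and of $x_S$, with $C^k$-norms at most $C\delta$. Also $E(Z^2|X)\le2$. So the models lie in $\mathcal N_{k,s,B}$ for small $\delta$, with a threshold $B_0$ depending only on $d$.

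Now fix $p\le P$. The function $\rho(\tau,\cos\vartheta)(\cos\vartheta-\tau)^p$ is a fixed finite linear combination of the terms $\tau^re^{i\nu\vartheta}$. By Lemma 6.8, its average over $\vartheta$ does not depend on $\tau$. Hence no term has both $\nu=0$ and $r\ge1$. In passing from $\theta$ to $\theta'$, the terms with even $r$ do not change. It follows that $f_\theta m_\theta^p-f_{\theta'}m_{\theta'}^p$ is a linear combination, with a bounded number of bounded coefficients, of the functions
$$T^{-sr}f_*\,h_l^r\exp\Big(i\nu L\sum_{j\in U}x_j\Big),\qquad r\text{ odd},\quad\nu\ne0.$$
By Lemmas 6.6 and 6.7 and by (6.7), the $\chi^2$-distance for one pair $(Y,Z)$ is at most
$$CT^{-2s-a_S}L^{-2\beta(U)}+CL^{-k(2P+2)}\le CT^{-D}=C/N.$$
The Kullback–Leibler divergence is thus bounded even if all $N$ responses are observed. Discarding responses cannot increase it.

*From the families to the risk.* Let $P_\theta$ be the law of the data in either family. For any two laws, $\int\min(dP,dP')\ge\frac12\exp\{-\mathrm{KL}(P,P')\}$ [Tsybakov (2009), Lemma 2.6]. Hence
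$$\int\min(dP_\theta,dP_{\theta'})\ge c.\tag{6.9}$$

For the local bound, take $l=0$. Then $h_l(x^0_S)=1$, so $|m_\theta(x^0)-m_{\theta'}(x^0)|\ge cT^{-k}$. By (6.9), the two mean squared errors of any estimator at $x^0$ add up to at least $cT^{-2k}$.

For the global bound we use Assouad's argument. The sets $\Omega_l=\{x\in Q:h_l(x_S)\ne0\}$ are disjoint, and
$$\int_{\Omega_l}\omega^2(m_\theta-m_{\theta'})^2\ge cT^{-2k-|S|}.$$
Pair each $\theta$ with its neighbor at $l$. By (6.9), the average over $\theta$ of $E_\theta\int_{\Omega_l}\omega^2(\hat g-m_\theta)^2$ is at least $cT^{-2k-|S|}$. There are at least $cT^{|S|}$ indices $l$, so the average global risk is at least $cT^{-2k}$.

The first family gives $T^{-k}=n^{-k/D_0}$ and the second gives $T^{-k}=N^{-k/D}$. The larger of the two is $r_{n,N}$. ∎
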